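\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Near-optimal mini-batch stochastic subgradient for functional constrained optimization under H\"olderian growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex finite sum composite problems with $m$ functional constraints that satisfy a H\"olderian growth condition with exponent $q\ge1$. We determine, up to a factor $\log m$, how many rounds of $\tau_2$ constraint evaluations are needed to find an $\eps$-optimal point within distance $\eps$ of the feasible set. The dimension-free answer is $(m/\tau_2)\eps^{-p}+\eps^{-2q}$, where $p=(4-2q)/(7-4q)$ for $q\le 3/2$ and $p=2q/3$ for $q\ge3/2$. For strongly convex objectives it is $(m/\tau_2)\eps^{-p}+\eps^{-(2q-1)}$, where $p=1/(7-4q)$ for $q\le5/4$ and $p=(2q-1)/3$ for $q\ge5/4$. Between $q=1$ and these thresholds, polynomially fewer passes over the constraints suffice than are obtained by applying an optimal method to a penalty function. The gain comes from a new error bound for averages of points that rarely violate the same constraint. The upper bounds are attained by a stochastic subgradient projection method with reweighted sampling, and the lower bounds hold for all randomized algorithms.
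\end{abstract}

\section{Introduction}
This paper is about the complexity of the convex problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\Y\subseteq\R^n}\ F(x):=\frac1N\sum_{i=1}^N\big(f_i(x)+g_i(x)\big)
\quad\text{subject to}\quad h_j(x)\le0,\quad j=1:m.
\end{equation}
Projection onto $\Y$ is cheap, while $N$ and $m$ are so large that an iteration can only look at $\tau_1$ components of $F$ and $\tau_2$ constraints. Such problems arise in robust classification and in scenario approximations of uncertain programs. Iterates are then infeasible in general, and their quality is measured by $F(x)-F^*$ and by the distance to the feasible set $\X$. This distance is tied to the observable violations by a H\"olderian growth condition, $\dist^q(x,\X)\le\Gamma\max_j(h_j(x))_+$.

\medskip\noindent
Our starting point is the work of Singh, Necoara and Kungurtsev \cite{SNK}, which builds on the random feasibility steps of \cite{Pol,Ned,NedNec,NecSin}. Their Theorem 4.4, with nice or partition sampling, reaches accuracy $\eps$ in both measures after about $(N/\tau_1)(m/\tau_2)^2\eps^{-4q}$ iterations. The best dependence on $m$ that we can extract from the literature comes from a different line of work. Asi, Carmon, Jambulapati, Jin and Sidford \cite[Theorem 4]{Asi} minimize the maximum of $m$ Lipschitz convex functions to accuracy $\eta$ with $\tilde{\mathcal O}(m\eta^{-2/3}+\eta^{-2})$ evaluations, which is optimal by \cite{Car}. Given exact access to $F$, their method can be applied to $F+\lambda\max_j(h_j)_+$ with $\lambda\asymp\eps^{1-q}$, and it then solves \eqref{eq:prob} with $\tilde{\mathcal O}(m\eps^{-2q/3}+\eps^{-2q})$ evaluations. This settles the exponents for $q=1$. For $q>1$ the lower bound of \cite{Car} does not give a matching bound, since it takes no account of the growth condition.

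Among the other related papers, \cite{ChaNed} develops adaptive stepsizes for random feasibility methods when $q=1$. H\"olderian growth is treated in \cite{RenZho} for stochastic feasibility and in \cite{Wang} for the minimization of one function. Sampling rules that favour violated constraints go back to Clarkson \cite{Cla} and are combined with stochastic gradients in \cite{Cot,Mul}. In \cite{Gla} evaluations are saved when many components of a maximum are nearly active. To our knowledge, the optimal dependence on $m$ has not been determined for any $q>1$.

\medskip\noindent\textbf{Contributions}. We determine it for all $q$, under the assumptions of \cite{SNK}. With the constants in those assumptions fixed, the optimal number of rounds is as follows, up to a factor $1+\ln m$ in the first term.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}\hline
Objective & Growth exponent & Rounds\\\hline
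convex & $1\le q\le 3/2$ & $\frac m{\tau_2}\,\eps^{-(4-2q)/(7-4q)}+\eps^{-2q}$\\
convex & $q\ge3/2$ & $\frac m{\tau_2}\,\eps^{-2q/3}+\eps^{-2q}$\\\hline
strongly convex & $1\le q\le5/4$ & $\frac m{\tau_2}\,\eps^{-1/(7-4q)}+\eps^{-(2q-1)}$\\
strongly convex & $q\ge5/4$ & $\frac m{\tau_2}\,\eps^{-(2q-1)/3}+\eps^{-(2q-1)}$\\\hline
\end{tabular}
\end{center}

\noindent\textit{Error bound for averages}: if no constraint is violated often in a family of points, then for $q<3/2$ their average can be much closer to $\X$ than the growth condition at that average certifies (Theorem \ref{th:avg}). This is the main new tool.

\medskip\noindent\textit{Convergence rates}: we give a method that produces such families and attains the rates above (Theorems \ref{th:cvx} and \ref{th:sc}). For $1<q<3/2$ it lowers the exponent $2q/3$ obtained from \cite{Asi} by $\frac{4(q-1)(3-2q)}{3(7-4q)}$. For instance, at $q=5/4$ and $\tau_1=\tau_2=1$ the bounds of \cite{SNK}, of \cite{Asi} and of this paper are, up to logarithms,
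\[
Nm^2\eps^{-5},\qquad m\eps^{-5/6}+\eps^{-5/2},\qquad m\eps^{-3/4}+\eps^{-5/2}.
\]

\noindent\textit{Lower bounds}: no randomized algorithm improves any exponent in the table (Theorem \ref{th:low}). Hence the changes of regime at $q=3/2$ and $q=5/4$ belong to the problem class itself.

\medskip\noindent\textbf{Content}. Section 2 fixes the setting, and Section 3 proves the error bound for averages. Section 4 describes and analyzes the algorithm. Section 5 contains the lower bounds.

\section{Notations and assumptions}
The set $\Y$ is closed and convex. The functions $f_i,g_i,h_j$ are convex, lower semicontinuous and finite on a neighbourhood of $\Y$. We write $F_i=f_i+g_i$, $H=\max_jh_j$ and $\X=\{x\in\Y:H(x)\le0\}$, and we suppose that \eqref{eq:prob} has a solution $x^*$. Norms are Euclidean, $\Pi$ denotes projection and $(t)_+=\max\{t,0\}$. The symbol $\nabla$ denotes a subgradient. The following are Assumptions 2.1--2.4 of \cite{SNK}, understood for every choice of subgradients.

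\begin{assumption}\label{as1}
There are $B>0$ and $L\ge0$ with $\frac1N\sum_i\|\nabla F_i(x)\|^2\le B^2+L(F(x)-F^*)$ on $\Y$.
\end{assumption}
\begin{assumption}\label{as2}
There is $\mu\ge0$ with $F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for $x,y\in\Y$.
\end{assumption}
\begin{assumption}\label{as3}
There is $B_h>0$ with $\|\nabla h_j(x)\|\le B_h$ on $\Y$ for all $j$.
\end{assumption}
\begin{assumption}\label{as4}
There are $\bar c>0$ and $q\ge1$ with $\dist^{2q}(x,\X)\le\bar c\,(H(x))_+^2$ on $\Y$.
\end{assumption}

\noindent We divide the constraints by $B_h$ and put $\Gamma=\sqrt{\bar c}\,B_h$. From now on, therefore,
\begin{equation}\label{eq:eb}
\|\nabla h_j(x)\|\le1,\qquad \dist^q(x,\X)\le\Gamma\,(H(x))_+\qquad\forall x\in\Y.
\end{equation}

\noindent An \emph{$(\eps,\delta)$-solution} is a random point $\hat x\in\Y$ with $\E[F(\hat x)-F^*]\le\eps$ and $\E[\dist^2(\hat x,\X)]\le\delta^2$. A \emph{constraint evaluation} returns the value and a subgradient of one $h_j$ at one point of $\Y$. A \emph{round} consists of at most one proximal subgradient step on $\tau_1$ components of $F$ and at most $\tau_2$ simultaneous constraint evaluations, where $1\le\tau_2\le m$. An iteration of the method in \cite{SNK} is one round. A \emph{pass} evaluates all constraints at one point and takes $\lceil m/\tau_2\rceil$ rounds. Constants in $\mathcal O(\cdot)$ depend only on $q$. Our bounds involve the function
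\begin{equation}\label{eq:P}
P_q(\kappa,\rho)=\begin{cases}
\min\big\{(\kappa\rho)^{2/3},\ (\kappa\rho^{3-2q})^{2/(7-4q)}\big\}&\text{if }1\le q<3/2,\\
(\kappa\rho)^{2/3}&\text{if }q\ge3/2.
\end{cases}
\end{equation}
We first record how far below $F^*$ an infeasible point can lie.

\begin{lemma}\label{lem:super}
Under Assumptions \ref{as1} and \ref{as2}, every $x\in\Y$ satisfies
\[F(x)-F^*\ge\frac\mu2\|x-x^*\|^2-B\dist(x,\X).\]
\end{lemma}
\begin{proof}
By optimality, some $g\in\partial F(x^*)$ satisfies $\langle g,y-x^*\rangle\ge0$ for all $y\in\X$. It is an average of subgradients of the $F_i$, so Assumption \ref{as1} gives $\|g\|\le B$. Hence $\langle g,x-x^*\rangle\ge\langle g,x-\Pi_\X(x)\rangle\ge-B\dist(x,\X)$, and Assumption \ref{as2} gives the claim.
\end{proof}

\section{Error bound for averages}
Let $(v_e)_{e\in E}$ be finitely many points of $\Y$, let $\pi$ be a probability vector on $E$, and let $\bar v=\sum_e\pi_ev_e$. For $a,b,r>0$, we call this family \emph{$(a,b,r)$-sparse} if there are sets $V_1,\dots,V_m\subseteq E$ such that
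\begin{equation}\label{eq:sparse}
H(v_e)\le a\quad\forall e,\qquad\quad \pi(V_j)\le r\quad\text{and}\quad\sum_{e\notin V_j}\pi_e(h_j(v_e))_+\le b\quad\forall j.
\end{equation}
Thus each constraint has a small mean violation outside an exceptional set of weight at most $r$. Convexity and \eqref{eq:eb} give
\begin{equation}\label{eq:trivial}
\dist(\bar v,\X)\le\big(\Gamma(b+ra)\big)^{1/q}.
\end{equation}
We show that for $q<3/2$ the dependence on $r$ is in fact linear. The idea is to project the average of a small random subfamily onto $\X$. The correction cannot adapt closely to the particular sample, so it also creates slack for the points that were not sampled. The variance estimate behind this is the one in Maurey's empirical method \cite{Pis}.

\subsection{Homogeneous reformulation}
Consider the convex cone $\mathcal K=\{(\lambda y,\lambda):y\in\Y,\ \lambda\ge0\}$. For $w=(\lambda y,\lambda)\in\mathcal K$ put
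\[|w|=\lambda,\qquad \hat h_j(w)=\lambda h_j(y),\qquad\hat\Pi(w)=(\lambda\Pi_\X(y),\lambda).\]
Let $\mathcal L_j$ be the set of linear functionals $\ell(z,\lambda)=\langle g,z\rangle+\lambda(h_j(y)-\langle g,y\rangle)$, where $y\in\Y$ and $g\in\partial h_j(y)$. We call $g$ the slope of $\ell$; its norm is at most one. On $\mathcal K$ we have $\hat h_j=\max_{\ell\in\mathcal L_j}\ell$. In particular $\hat h_j$ is subadditive, and $\ell(\hat\Pi(w))\le0$ for $\ell\in\mathcal L_j$. Condition \eqref{eq:eb} becomes
\begin{equation}\label{eq:heb}
\|\hat\Pi(w)-w\|\le|w|^{1-1/q}\Big(\Gamma\max_j(\hat h_j(w))_+\Big)^{1/q}.
\end{equation}
A \emph{state} is a pair $(w,\beta)$ with $w\in\mathcal K$, $0\le\beta\le\pi$ and $|w|+\sum_e\beta_e=1$. For $S\subseteq E$ define
\[w_S=w+\sum_{e\in S}\beta_e(v_e,1),\qquad\Psi(w,\beta)=\max_j\max_{S\subseteq E}\hat h_j(w_S).\]
The next lemma reduces $\Psi$ while moving the total $w_E$ only a little.

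\begin{lemma}\label{lem:repair}
Let $1\le q\le2$, and let \eqref{eq:eb} and \eqref{eq:sparse} hold. Let $s,K>0$, let $(w,\beta)$ be a state with $\Psi(w,\beta)\le s$, and let $M\ge|w|+Kr$. Put $D=M^{1-1/q}(\Gamma s)^{1/q}$. Then there is a state $(w',\beta')$ with
\[|w'|\le M,\qquad\|w'_E-w_E\|\le D,\qquad\Psi(w',\beta')\le b+D/\sqrt K.\]
\end{lemma}
\begin{proof}
For $A\subseteq E$ let $z_A=\hat\Pi(w_A)-w_A$, whose last coordinate is zero. Let $\mathcal P$ be the nonempty polytope of all laws $\mathbb P$ of a random set $A\subseteq E$ with $\E[\pi(A)]\le Kr$. Each $\mathbb P\in\mathcal P$ defines
\[w^{\mathbb P}=\E[\hat\Pi(w_A)],\qquad\beta^{\mathbb P}_e=\beta_e\,\mathbb P[e\notin A].\]
This is a state, and for every $S\subseteq E$ it satisfies
\begin{equation}\label{eq:wP}
w^{\mathbb P}_S=\E[w_{A\cup S}+z_A].
\end{equation}
We have $|w^{\mathbb P}|=\E|w_A|\le M$. Since $0\le2-2/q\le1$, relation \eqref{eq:heb} and Jensen's inequality give $\E\|z_A\|^2\le D^2$. Taking $S=E$ in \eqref{eq:wP}, we see that the first two claims hold for every $\mathbb P\in\mathcal P$.

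We now look for one $\mathbb P\in\mathcal P$ such that
\begin{equation}\label{eq:goal}
\ell(w^{\mathbb P}_S)\le D/\sqrt K\qquad\text{for all }j,\ \ell\in\mathcal L_j,\ S\subseteq V_j.
\end{equation}
The left sides are affine in $\mathbb P$. By the minimax theorem and compactness of $\mathcal P$, it suffices to satisfy each finite convex combination of these inequalities by some $\mathbb P$. So take finitely many triples $(j_i,\ell_i,S_i)$ as in \eqref{eq:goal}, with slopes $\mathsf g_i$, and weights $\nu_i>0$ normalized by $\sum_i\nu_i=K$. By repeating triples we may suppose that $\nu_i\le1$.

Let the $\xi_i$ be independent Bernoulli variables with means $\nu_i$, and let $A=\bigcup_{i:\,\xi_i=1}S_i$. Since $\pi(S_i)\le r$, the law $\mathbb P$ of $A$ lies in $\mathcal P$. The conditional law of $A$ given $\xi_i=1$ is the unconditional law of $A\cup S_i$. Hence $\E[\xi_i\ell_i(w_A)]=\nu_i\E[\ell_i(w_{A\cup S_i})]$. From \eqref{eq:wP} and $\ell_i(w_A+z_A)\le0$ we obtain
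\[\nu_i\ell_i(w^{\mathbb P}_{S_i})=\E[\xi_i\ell_i(w_A)]+\nu_i\E[\ell_i(z_A)]\le\E[(\nu_i-\xi_i)\ell_i(z_A)].\]
Summing, and using the Cauchy--Schwarz inequality and independence, we get
\[\sum_i\nu_i\ell_i(w^{\mathbb P}_{S_i})\le\Big(\E\Big\|\sum_i(\nu_i-\xi_i)\mathsf g_i\Big\|^2\Big)^{1/2}\big(\E\|z_A\|^2\big)^{1/2}\le\sqrt K\,D.\]
After division by $K$ this is the required inequality, so \eqref{eq:goal} has a solution.

Let $(w',\beta')$ be the corresponding state. For all $j$ and $S\subseteq E$, subadditivity gives
\[\hat h_j(w'_S)\le\hat h_j(w'_{S\cap V_j})+\sum_{e\in S\setminus V_j}\beta'_eh_j(v_e)\le D/\sqrt K+b.\qedhere\]
\end{proof}

\subsection{Distance from the average to the feasible set}
We apply Lemma \ref{lem:repair} repeatedly, with growing sample sizes.

\begin{theorem}\label{th:avg}
Let \eqref{eq:eb} hold with $1\le q<3/2$. The average of an $(a,b,r)$-sparse family satisfies
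\[\dist(\bar v,\X)\le(2\Gamma b)^{1/q}+\frac{96}{3-2q}\;r\,\big(\Gamma a^{3-2q}\big)^{1/(2-q)}.\]
\end{theorem}
\begin{proof}
Put $s_i=2^{-i}ra$ and $K_i=4^iK_0$, where $\sqrt{K_0}=(4^q\Gamma a^{1-q})^{1/(2-q)}$. Equivalently, $(\Gamma a)^{1/q}=\frac a4K_0^{1/q-1/2}$. We construct states $(w^i,\beta^i)$ with
\[|w^i|\le rK_i,\qquad\Psi(w^i,\beta^i)\le b+s_i.\]
The state $(w^0,\beta^0)=(0,\pi)$ has these properties by \eqref{eq:sparse}, and $w^0_E=(\bar v,1)$. As long as $s_i>b$, apply Lemma \ref{lem:repair} with $s=2s_i$, $K=K_i$ and $M=2rK_i$. Its displacement bound is
\[D_i=2rK_i^{1-1/q}(\Gamma a)^{1/q}2^{-i/q}=\tfrac12\,ra\sqrt{K_0}\;2^{-i(3-2q)/q}.\]
Then $D_i/\sqrt{K_i}\le s_{i+1}$ and $M\le rK_{i+1}$, so the new state has the required properties.

At the first index with $s_i\le b$ we have $w^i_E=(y,1)$ for some $y\in\Y$ with $H(y)\le2b$. Hence $\dist(y,\X)\le(2\Gamma b)^{1/q}$. Using $1-2^{-t}\ge t/2$ on $[0,1]$ and $4^{q/(2-q)}\le64$, we also have
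\[\|y-\bar v\|\le\sum_{i\ge0}D_i\le\frac{q}{3-2q}\,ra\sqrt{K_0}\le\frac{96}{3-2q}\,r\,(\Gamma a^{3-2q})^{1/(2-q)}.\qedhere\]
\end{proof}

\section{Reweighted stochastic subgradient projection algorithm}
We keep the two elementary steps of \cite{SNK}. Let $\mathcal I$ be a random set of $\tau_1$ indices containing each $i$ with probability $\tau_1/N$, as in nice or uniform partition sampling. Let $f_{\mathcal I},g_{\mathcal I},F_{\mathcal I}$ denote averages over $\mathcal I$. The objective step and Polyak's feasibility step \cite{Pol} are
\[\mathcal G_{\mathcal I}(x)=\Pi_\Y\big(\prox_{\alpha g_{\mathcal I}}(x-\alpha\nabla f_{\mathcal I}(x))\big),\qquad
\mathcal T_j(x)=\Pi_\Y\Big(x-\frac{(h_j(x))_+}{\|\nabla h_j(x)\|^2}\nabla h_j(x)\Big).\]
Here $\mathcal T_j(x)=x$ if $h_j(x)\le0$; otherwise $\nabla h_j(x)\neq0$ because $\X\ne\emptyset$. Subgradients and ties are chosen by a fixed rule.

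\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1 (\texttt{Reweighted SSP})}\\
Input: $x_0\in\Y$, positive integers $I,J$, a probability $\theta$, and $\alpha,a,\sigma>0$.\\
Set $u=x_0$ and $\omega_1=\dots=\omega_m=1$. Run epochs $e=1,2,\dots$ until $J$ points have been recorded:
\begin{enumerate}
\item While a pass at $u$ shows that $H(u)>a$, replace $u$ by $\mathcal T_j(u)$ for a most violated $j$.
\item Set $x=u$ and $p_j=\omega_j/\sum_l\omega_l$. Repeat the following \emph{inner step}: record $x$; then, with probability $\theta$, replace $x$ by $\mathcal G_{\mathcal I}(x)$ for a fresh $\mathcal I$, and otherwise by $\mathcal T_j(x)$ for a fresh $j\sim p$. Stop as soon as $\|x-u\|>a$, or $I$ points have been recorded in this epoch, or $J$ in total.
\item Let $v_e$ be the mean of the $I_e$ points recorded in this epoch. Make a pass at $v_e$ and set
\[\omega_j\leftarrow\omega_j\Big(1+\frac{I_e}{I}\min\Big\{1,\frac{(h_j(v_e))_+}{\sigma}\Big\}\Big)\quad\forall j,\qquad u\leftarrow\frac{u+x}2.\]
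\end{enumerate}
Output: the mean $\hat x$ of the recorded points $x_1,\dots,x_J$.
}}
\end{center}

\noindent Steps 1 and 2 keep the violation at every recorded point below $2a$. The weights prevent any constraint from being violated often. The midpoint in Step 3 yields a decrease that pays for each exit from the ball around $u$.

These devices have known origins. The weights follow Clarkson's rule and the multiplicative weights method \cite{Cla,AHK,Cot}. Freezing a sampling distribution inside a ball is the idea of \cite{Car}. The midpoint is a Krasnosel'skii--Mann step, used for stochastic gradients in \cite{Look}.

\subsection{Convergence analysis: convex objective function}
Fix $\eps,\delta,R>0$. We allow $x_0$ to be random, with finitely many values and $\E\|x_0-x^*\|^2\le R^2$. Put
\begin{equation}\label{eq:krho}
\kappa=\Gamma\delta^{1-q},\qquad\rho=\frac R\delta\max\Big\{1,\frac{B\delta}\eps\Big\}^{1/2},\qquad\Lambda=1+\ln m,\qquad T=\lceil\Lambda P_q(\kappa,\rho)\rceil.
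\end{equation}
With the convention $1/0=\infty$, choose
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\min\Big\{\frac1L,\frac\eps{B^2}\Big\},\qquad J_1=\frac{R^2}{\alpha\eps},\qquad I=\Big\lceil\frac{J_1+\kappa^2\rho^2}T\Big\rceil,\qquad J=IT,\\
\theta=\frac{J_1}J,\qquad a=\frac{\rho\delta}{\sqrt T},\qquad\sigma=\frac{T\delta}{\kappa\Lambda}.
\end{gathered}
\end{equation}
The first lemma collects the usual one-step estimates; compare \cite[Lemmas 4.1 and 4.2]{SNK}.

\begin{lemma}\label{lem:step}
Let Assumption \ref{as1} and \eqref{eq:eb} hold. For $x\in\Y$,
\begin{align*}
\|\mathcal T_j(x)-x^*\|^2&\le\|x-x^*\|^2-(h_j(x))_+^2,\\
\E_{\mathcal I}\|\mathcal G_{\mathcal I}(x)-x^*\|^2&\le\|x-x^*\|^2-\alpha(2-\alpha L)(F(x)-F^*)+\alpha^2B^2.
\end{align*}
\end{lemma}
\begin{proof}
Projection onto $\Y$ does not increase the distance to $x^*$. The first estimate follows by expanding the square and using $\langle\nabla h_j(x),x-x^*\rangle\ge h_j(x)$ and $\|\nabla h_j(x)\|\le1$. For the second, let $y$ be the proximal point in $\mathcal G_{\mathcal I}(x)$. Its optimality condition, followed by convexity of $f_{\mathcal I}$ and $g_{\mathcal I}$, gives
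\begin{align*}
\|y-x^*\|^2-\|x-x^*\|^2&\le-\|y-x\|^2-2\alpha\langle\nabla f_{\mathcal I}(x),y-x^*\rangle-2\alpha(g_{\mathcal I}(y)-g_{\mathcal I}(x^*))\\
&\le-\|y-x\|^2-2\alpha\langle\nabla F_{\mathcal I}(x),y-x\rangle-2\alpha(F_{\mathcal I}(x)-F_{\mathcal I}(x^*))\\
&\le\alpha^2\|\nabla F_{\mathcal I}(x)\|^2-2\alpha(F_{\mathcal I}(x)-F_{\mathcal I}(x^*)).
\end{align*}
Finally, $\E\|\nabla F_{\mathcal I}(x)\|^2\le\frac1N\sum_i\|\nabla F_i(x)\|^2$ by convexity, and Assumption \ref{as1} applies.
\end{proof}

\noindent In particular Step 1 always terminates, and all random variables below take finitely many values. Let $M_1$ be the total number of updates in Step 1, and let $M_2$ be the number of epochs that end with $\|x-u\|>a$. With $p_t$ the distribution in force at inner step $t$, define
\[Q_t=\sum_jp_{t,j}(h_j(x_t))_+^2,\qquad Z=\frac{\kappa^2}{\delta^2}\cdot\frac1J\sum_{t=1}^JQ_t,\qquad d=\frac{\dist(\hat x,\X)}\delta.\]
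The next lemma bounds $M_1$, $M_2$ and $Z$ in terms of $d$.

\begin{lemma}\label{lem:pot}
Under Assumptions \ref{as1}--\ref{as4} and \eqref{eq:par}, we have $\E[F(\hat x)-F^*]\le3\eps$ and
\[\E\Big[\frac{M_1}T+\frac{M_2}{4T}+\frac Z2\Big]\le\frac32+\E[d].\]
\end{lemma}
\begin{proof}
Let $\Delta_t$ be the change of $\|x-x^*\|^2$ at inner step $t$. At the end of an epoch,
\[\Big\|\frac{u+x}2-x^*\Big\|^2=\|u-x^*\|^2+\frac12\sum_{t\text{ in the epoch}}\Delta_t-\frac14\|x-u\|^2.\]
Each update in Step 1 decreases $\|u-x^*\|^2$ by at least $a^2$. Summing over the epochs gives
\[a^2M_1+\frac{a^2}4M_2\le\|x_0-x^*\|^2+\frac12\sum_{t=1}^J\Delta_t.\]
By Lemma \ref{lem:step}, the expectation of $\Delta_t$ given the past is at most
\[-\theta\alpha(2-\alpha L)(F(x_t)-F^*)+\theta\alpha^2B^2-(1-\theta)Q_t.\]
We have $\theta J=J_1$, $J_1\alpha^2B^2\le R^2$ and $(1-\theta)J\ge\kappa^2\rho^2$. Put $\lambda=\frac12J_1\alpha(2-\alpha L)$, which lies in $[R^2/(2\eps),R^2/\eps]$. Convexity of $F$ then yields
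\[\rho^2\delta^2\,\E\Big[\frac{M_1}T+\frac{M_2}{4T}+\frac Z2\Big]+\lambda\,\E[F(\hat x)-F^*]\le\frac32R^2.\]
This proves the first claim. For the second, Lemma \ref{lem:super} gives $F(\hat x)-F^*\ge-B\delta d$, and both $R^2$ and $\lambda B\delta$ are at most $\rho^2\delta^2$.
\end{proof}

\noindent Conversely, Section 3 bounds $d$ in terms of $\sqrt Z$.

\begin{lemma}\label{lem:dist}
Under the same hypotheses there is $c_q\ge1$, depending only on $q$, such that $d\le c_q(1+\sqrt Z)$ on every run.
\end{lemma}
\begin{proof}
Put $W=1+\sqrt Z$ and $\pi_e=I_e/J$, so that $\hat x=\sum_e\pi_ev_e$. The points recorded in an epoch lie within distance $a$ of a point $u$ with $H(u)\le a$. Hence $H(v_e)\le2a$.

Let $1+y_{e,j}$ be the factor multiplying $\omega_j$ in epoch $e$, so that $y_{e,j}\in[0,1]$. The total weight is multiplied by $1+\sum_jp_jy_{e,j}$. By convexity of $(h_j)_+$ and Jensen's inequality,
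\[\sum_jp_jy_{e,j}\le\frac1{I\sigma}\sum_{t\text{ in epoch }e}\sqrt{Q_t}.\]
Summed over $e$, the right side is at most $\frac{J}{I\sigma}\cdot\frac\delta\kappa\sqrt Z=\Lambda\sqrt Z$. So the final total weight is at most $m\exp(\Lambda\sqrt Z)$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, every $j$ satisfies $\sum_ey_{e,j}\le2\Lambda W$. That is,
\[\sum_e\pi_e\min\Big\{1,\frac{(h_j(v_e))_+}\sigma\Big\}\le r:=\frac{2\Lambda W}T.\]
With $V_j=\{e:h_j(v_e)>\sigma\}$, the family $(v_e)$ is therefore $(2a,b,r)$-sparse for $b=\sigma r=2W\delta/\kappa$. Note that $\Gamma\delta/\kappa=\delta^q$. There are two cases.

\medskip\noindent\textbf{Case 1:} $P_q(\kappa,\rho)=(\kappa\rho)^{2/3}$. Then $T^{3/2}\ge\Lambda\kappa\rho$, so $2ar\le4W\delta/\kappa$. Now \eqref{eq:trivial} gives $d\le(6W)^{1/q}\le6W$.

\medskip\noindent\textbf{Case 2:} $q<3/2$ and $P_q(\kappa,\rho)=(\kappa\rho^{3-2q})^{2/(7-4q)}$. Since $(7-4q)/2\ge2-q$, we have $T^{(7-4q)/2}\ge\Lambda^{2-q}\kappa\rho^{3-2q}$. Hence
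\[\Gamma(2a)^{3-2q}=2^{3-2q}\delta^{2-q}\kappa\rho^{3-2q}\,T^{-(3-2q)/2}\le(2\delta T/\Lambda)^{2-q}.\]
Theorem \ref{th:avg} gives $d\le4W+384W/(3-2q)$.
\end{proof}

\noindent Combining the last two lemmas gives our main upper bound.

\begin{theorem}\label{th:cvx}
Let Assumptions \ref{as1}--\ref{as4} hold with $\mu\ge0$, and choose the parameters by \eqref{eq:krho}--\eqref{eq:par}. There is $C_q$, depending only on $q$, such that Algorithm 1 returns $\hat x\in\Y$ with
\[\E[F(\hat x)-F^*]\le3\eps,\qquad\E[\dist^2(\hat x,\X)]\le C_q^2\delta^2.\]
In expectation it makes $J_1$ objective steps, at most $\kappa^2\rho^2+T$ sampled feasibility steps, and $\mathcal O(T)$ passes. Consequently, for any $\tau_1$ and $\tau_2$, an $(\eps,\delta)$-solution is found in an expected number of rounds
\[\mathcal O\Big(\frac m{\tau_2}\big(1+\Lambda P_q(\kappa,\rho)\big)+\kappa^2\rho^2+\frac{B^2R^2}{\eps^2}+\frac{LR^2}\eps\Big).\]
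\end{theorem}
\begin{proof}
Let $\zeta=\sqrt{\E[Z]}$. Lemmas \ref{lem:pot} and \ref{lem:dist} give $\zeta^2\le3+2c_q(1+\zeta)$, so $\zeta\le2c_q+2$. Hence $\E[d^2]\le c_q^2(1+\zeta)^2\le C_q^2$ with $C_q=c_q(2c_q+3)$. Lemma \ref{lem:pot} contains the bound on $F$, and it now also gives $\E[M_1+M_2]=\mathcal O(T)$.

At most $T$ epochs record $I$ points, so there are at most $M_2+T+1$ epochs. The number of passes is thus at most $M_1+2(M_2+T+1)$. The two kinds of inner steps have expected counts $J_1$ and $J-J_1\le\kappa^2\rho^2+T$, and each takes one round. For the last claim, run the algorithm with $(\eps/3,\delta/C_q)$ in place of $(\eps,\delta)$.
\end{proof}

\noindent For $\delta=\eps/B$ we have $\rho=BR/\eps$ and $\kappa=\Gamma(B/\eps)^{q-1}$. Substituting into \eqref{eq:P} gives the first two rows of the table in Section 1. Compared with \cite[Theorem 4.4]{SNK}, the factor $N/\tau_1$ has disappeared, and $m/\tau_2$ enters linearly and multiplies only the smaller power of $1/\eps$.

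\subsection{Convergence analysis: strongly convex objective function}
For $\mu>0$ we restart Algorithm 1. Put
\[\eps_s=2^s\eps,\qquad\delta_s=\eps_s/B,\qquad R_s^2=4(3+C_q)\eps_s/\mu,\]
and let $S\ge0$ be the least integer with $R_S\ge R$. For $s=S,S-1,\dots,0$, run Algorithm 1 with $(\eps_s,\delta_s,R_s)$. The first run starts from $x_0$ and each later run starts from the previous output.

\begin{theorem}\label{th:sc}
Let Assumptions \ref{as1}--\ref{as4} hold with $\mu>0$. Put $\kappa=\Gamma(B/\eps)^{q-1}$ and $\rho_\mu=B/\sqrt{\mu\eps}$. The last output is a $(3\eps,C_q\eps/B)$-solution and satisfies $\E\|\hat x-x^*\|^2=\mathcal O(\eps/\mu)$. The expected number of rounds is
\[\mathcal O\Big(\frac m{\tau_2}\Lambda P_q(\kappa,\rho_\mu)+(1+\kappa^2)\rho_\mu^2+\Big(\frac m{\tau_2}+\frac L\mu\Big)\ln\Big(2+\frac{\mu R^2}\eps\Big)\Big).\]
\end{theorem}
\begin{proof}
Suppose run $s$ starts at mean square distance at most $R_s^2$ from $x^*$. By Theorem \ref{th:cvx} and Lemma \ref{lem:super}, its output satisfies
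\[\E\|\hat x-x^*\|^2\le\frac2\mu(3+C_q)\eps_s=\frac{R_s^2}2=R_{s-1}^2.\]
The accuracy claims follow by induction. The quantities \eqref{eq:krho} of run $s$ satisfy $\kappa_s\le\kappa$ and $\rho_s=\mathcal O(2^{-s/2}\rho_\mu)$. Moreover $B^2R_s^2/\eps_s^2=\rho_s^2$ and $LR_s^2/\eps_s=\mathcal O(L/\mu)$. Each expression in \eqref{eq:P} is a product of positive powers of $\kappa$ and $\rho$. So the terms involving $\rho_s$ are bounded by geometric series, and the others occur $S+1$ times.
\end{proof}

\noindent Here $\kappa\rho_\mu\asymp\eps^{1/2-q}$ and $\kappa\rho_\mu^{3-2q}\asymp\eps^{-1/2}$. The two exponents in \eqref{eq:P} are thus $(2q-1)/3$ and $1/(7-4q)$. They cross at $q=5/4$, which gives the last two rows of the table.

\section{Lower complexity bounds}
In this section $q\ge1$ is fixed, and $B,R,\Gamma,\delta>0$ and $\mu$ satisfy
\begin{equation}\label{eq:reg}
R\ge C_0\delta,\qquad\Gamma\ge C_0R^{q-1},\qquad\eps=B\delta,\qquad0\le\mu\le\eps/R^2.
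\end{equation}
Thus $\rho=R/\delta$ and $\kappa=\Gamma\delta^{1-q}$. We use a small constant $c_0>0$ and a large constant $C_0\ge512$, chosen in this order and depending only on $q$. An algorithm may be randomized. It knows $F$ and $\Y$ completely, and a constraint evaluation may return the whole subdifferential.

\subsection{Two families of instances}
Family I gives the term containing $m$. It starts from the chain with randomly placed links of \cite{Car}. We add slack variables and a distance function, which enforce the growth condition without revealing later links. Family II gives the remaining term and adapts Nemirovski's construction \cite{Nem}. Both hide coordinates in random directions, as in \cite{Nem,WS,Car}.

Let $T$ be the largest even integer not exceeding $c_0P_q(\kappa,\rho)$ in Family I, or $c_0\kappa^2\rho^2$ in Family II. Since $\kappa\ge\rho^{q-1}$, both $P_q(\kappa,\rho)$ and $\kappa^2\rho^2$ are at least $\rho^{2/3}$. So $T\ge2$ when $C_0$ is large. Put
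\[a=\frac R{2\sqrt T},\qquad\gamma=\frac a{32T},\qquad\Delta=256\,\delta.\]
The variable is $x=(z_1,\dots,z_T,s,t)\in(\R^{n_0})^T\times\R^T\times\R$. Given unit vectors $u_1,\dots,u_T\in\R^{n_0}$, write $y_i=\langle u_i,z_i\rangle$ and $y_0=a$.

\medskip\noindent\textit{Family I.} Given $j_1,\dots,j_T\in\{1,\dots,m\}$, let $\mathcal J_j=\{i:j_i=j\}$, $\vartheta=\min\{1,a/(T\Delta)\}$ and
\begin{gather*}
\ell_i(x)=y_{i-1}-y_i-s_i-\vartheta t-2\gamma,\qquad x_0=(0,ae_1,\Delta),\\
\mathcal M_0=\{y:a\ge y_1\ge\dots\ge y_T\ge0\},\qquad\mathcal S=\Big\{(s,t):s\ge0,\ \sum_is_i\le at/\Delta\Big\}.
\end{gather*}

\noindent\textit{Family II.} Let $\mathcal J_j=\{1,\dots,T\}$ for all $j$, $\vartheta=\min\{1,a/\Delta\}$ and
\[\ell_i(x)=a-y_i-\vartheta t-3i\gamma,\quad x_0=(0,0,\max\{a,\Delta\}),\quad\mathcal M_0=\R^T_+,\quad\mathcal S=\{(s,t):t\ge0\}.\]

\noindent In both families let $\mathcal M=\mathcal M_0+[-\gamma,\gamma]^T$ and $\mathcal C=\{x:y\in\mathcal M,\ (s,t)\in\mathcal S\}$. Let $\Y$ be the ball of radius $R$ about $x_0$, and define
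\[F(x)=\frac B2t+\frac\mu2\|x-x_0\|^2,\qquad h_j(x)=\max\Big\{\dist(x,\mathcal C),\ \frac12\max_{i\in\mathcal J_j}\ell_i(x)\Big\},\]
where $\max\emptyset=-\infty$. The $h_j$ are convex and $1$-Lipschitz, and $\|\nabla F\|\le B/2+\mu R\le B$ on $\Y$. So Assumptions \ref{as1}--\ref{as3} hold with $N=1$, $L=0$ and $B_h=1$. The point $x_0$ is feasible. It remains to check the growth condition.

\begin{lemma}\label{lem:growth}
If $c_0$ is small enough and $C_0$ is large enough, both families satisfy \eqref{eq:eb}.
\end{lemma}
\begin{proof}
Let $x\in\Y$ and $h=H(x)$. Since $H(x_0)=0$, we have $0\le h\le R$. Hence $h^q\le A_1h$ with $A_1=R^{q-1}\le\Gamma/C_0$. Projection onto $\{H\le0\}$ does not increase the distance to $x_0$, so it maps $\Y$ into $\X$. We may therefore ignore the ball when bounding $\dist(x,\X)$.

Let $x'=\Pi_{\mathcal C}(x)$, $\sigma_i=(\ell_i(x'))_+$ and $\lambda=\max_i\sigma_i/a$. Then $\|x-x'\|\le h$ and $\lambda a\le4h$. Increasing the coordinate $t$ of $x'$ by $\lambda a/\vartheta$ gives a point where $H=0$.

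\medskip\noindent\textit{Family II.} On $\mathcal C$ we have $\ell_i\le a$, so $\lambda\le1$. Thus $\dist(x,\X)\le5h+\lambda\Delta$, and
\[(\lambda\Delta)^q\le4h\,\frac{\Delta^q}a,\qquad\frac{\Delta^q}a=2\cdot256^q\,\Gamma\,\frac{\sqrt T}{\kappa\rho}.\]
Since $\sqrt T\le\sqrt{c_0}\,\kappa\rho$, the claim follows.

\medskip\noindent\textit{Family I.} Choose $\bar y\in\mathcal M_0$ with $\|y(x')-\bar y\|_\infty\le\gamma$, and put $\bar y_0=a$. Then $\sigma_i\le\bar y_{i-1}-\bar y_i$. Hence $\sum_i\sigma_i\le a$, $\lambda\le1$ and $\|\sigma\|\le a\sqrt\lambda$. This gives a second way to reach $H=0$ from $x'$: add $\sigma$ to $s$ and $\Delta$ to $t$. Taking the better of the two ways,
\[\dist(x,\X)\le5h+\min\{\lambda T\Delta,\Delta\}+\min\{\lambda T\Delta,a\sqrt\lambda\}.\]
The $q$th power of the first minimum is at most $\lambda T\Delta^q\le4hA_2$, where
\[A_2=\frac{T\Delta^q}a=2\cdot256^q\,\Gamma\,\frac{T^{3/2}}{\kappa\rho}.\]
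If $q<3/2$, the $q$th power of the second minimum is at most $(\lambda T\Delta)^{2-q}(a\sqrt\lambda)^{2q-2}\le4hA_3$, where
\[A_3=(T\Delta)^{2-q}a^{2q-3}=256^{2-q}\,2^{3-2q}\,\Gamma\,\frac{T^{(7-4q)/2}}{\kappa\rho^{3-2q}}.\]
If $q\ge3/2$, it is at most $(\lambda T\Delta)^{q/3}(a\sqrt\lambda)^{2q/3}\le\lambda(\Delta R^2)^{q/3}\le4hA_3$, where now
\[A_3=(\Delta R^2)^{q/3}/a=(4A_1^2A_2)^{1/3}.\]
Since $T\le c_0P_q(\kappa,\rho)$, the three ratios $A_i/\Gamma$ can be made as small as we wish by the choice of $c_0$ and $C_0$. Then $\dist(x,\X)\le h^{1/q}\big(5A_1^{1/q}+(4A_2)^{1/q}+(4A_3)^{1/q}\big)\le(\Gamma h)^{1/q}$.
\end{proof}

\subsection{Number of rounds}
Let $U_k$ be the open set $\{x:|y_i|<\gamma\text{ for all }i\ge k\}$. Let $\mathcal M_{<k}$ be the image of $\mathcal M$ in the first $k-1$ coordinates, and define
\[\phi_k(x)=\big(\dist^2(y_{<k},\mathcal M_{<k})+\dist^2((s,t),\mathcal S)\big)^{1/2},\qquad h_j^{k}=\max\Big\{\phi_k,\ \frac12\max_{i\in\mathcal J_j,\ i\le k}\ell_i\Big\}.\]
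The next lemma shows that evaluations in $U_k$ reveal no direction beyond $u_k$, and that points of $U_{T/2}$ are inaccurate.

\begin{lemma}\label{lem:hide}
(i) On $U_k$ we have $h_j=h_j^k$ for all $j$.

(ii) The function $\mathcal E(x)=F(x)-F^*+2B\dist(x,\X)$ is nonnegative on $\Y$. On $\Y\cap U_{T/2}$ we have $\mathcal E(x)\ge15B\delta$ and $\|x-x^*\|\ge R/8$.
\end{lemma}
\begin{proof}
(i) Since the $u_i$ are unit vectors in separate blocks,
\[\dist^2(x,\mathcal C)=\dist^2(y,\mathcal M)+\dist^2((s,t),\mathcal S).\]
The set $\mathcal M_0$ is preserved when the coordinates $i\ge k$ are set to zero. Hence $\mathcal M_{<k}\times[-\gamma,\gamma]^{T-k+1}\subseteq\mathcal M$, and $\dist(\cdot,\mathcal C)=\phi_k$ on $U_k$. Now let $i>k$ and $x\in U_k$. In Family I, $\ell_i(x)\le-s_i-\vartheta t\le\sqrt2\dist(x,\mathcal C)$, because $s_i+\vartheta t\ge0$ on $\mathcal C$. In Family II, $\ell_i(x)\le\ell_k(x)$. In both cases $\ell_i$ can be dropped from the maximum.

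(ii) The point with $z_i=au_i$, $s=0$ and $t=0$ lies in $\X$. Hence $F^*\le\mu R^2/2\le B\delta/2$, and $x^*$ has $t\le\delta$. Consider any feasible point with $t\le\Delta/8$. In Family I, summing the inequalities $\ell_1,\dots,\ell_i\le0$ gives $y_i\ge a-at/\Delta-T\vartheta t-2T\gamma\ge a/2$. In Family II, $\ell_i\le0$ gives $y_i\ge a-\vartheta t-3T\gamma\ge a/2$. The distance of such a point from $U_{T/2}$ is at least $\sqrt{T/2}\,(a/2-\gamma)\ge R/8$. This applies in particular to $x^*$.

For $x\in\Y$ and $x'=\Pi_\X(x)$, Lipschitz continuity gives $\mathcal E(x)\ge B\|x-x'\|+F(x')-F^*\ge0$. Let also $x\in U_{T/2}$. If $x'$ has $t\le\Delta/8$, then $\|x-x'\|\ge R/8\ge15\delta$. Otherwise $F(x')-F^*\ge B\Delta/16-B\delta/2\ge15B\delta$.
\end{proof}

\begin{theorem}\label{th:low}
For every $q\ge1$ there are $c,C_0>0$ with the following property. Let \eqref{eq:reg} hold and let $1\le\tau_2\le m$. Consider the problems \eqref{eq:prob} that satisfy Assumptions \ref{as1} and \ref{as2} with $L=0$, satisfy \eqref{eq:eb}, and have a ball of radius $R$ as $\Y$. Any randomized algorithm that returns an $(\eps,\delta)$-solution on all of them needs, on one of them, an expected number of rounds at least
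\[c\Big(\frac m{\tau_2}P_q(\kappa,\rho)+\kappa^2\rho^2\Big).\]
The dimension of this problem is polynomial in $m,\kappa,\rho$. For $\mu>0$, the same bound holds for algorithms that guarantee $\E\|\hat x-x^*\|^2\le R^2/256$.
\end{theorem}
\begin{proof}
Let $\nu=\lceil m/(2\tau_2)\rceil$ in Family I and $\nu=1$ in Family II, and put $k_0=T\nu/16$. It suffices to show, for each family, that the expected number of rounds cannot be at most $k_0/10$ on all its instances. Suppose that it is. Draw the $u_i$ uniformly from the unit sphere and the $j_i$ uniformly from $\{1,\dots,m\}$, all independently.

We compare the real run with an ideal run that uses the same random seed and proceeds in stages $k=1,\dots,T/2$. In stage $k$, evaluations of $h_j$ are answered using $h_j^k$. The stage ends after the first round that evaluates some $j$ with $k\in\mathcal J_j$. Before that round, all answers depend only on $(u_i,j_i)_{i<k}$. We exclude three events.

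\emph{(a) The ideal run completes $T/2$ stages within $k_0$ rounds.} Call a stage short if it ends in fewer than $\nu$ rounds. Family II has no short stages. In Family I, condition on the seed, on all $u_i$ and on $j_1,\dots,j_{k-1}$. Until $j_k$ is hit, the indices evaluated in stage $k$ follow a fixed sequence, while $j_k$ is uniform. So stage $k$ is short with probability at most $(\nu-1)\tau_2/m\le1/2$, and the expected number of short stages is at most $T/4$. Event (a) requires at least $7T/16$ short stages. By Markov's inequality its probability is at most $4/7$.

\emph{(b) Within $k_0$ rounds, the ideal run evaluates or outputs, in some stage $k$, a point outside $U_k$.} There are at most $k_0\tau_2+1$ such points. Fix one of them and an index $i$. Whether it is chosen in a stage $k\le i$, and if so its location, do not depend on $u_i$. Since $\|z_i\|\le R$, Chebyshev's inequality shows that it is chosen in such a stage and has $|y_i|\ge\gamma$ with probability at most $R^2/(n_0\gamma^2)$. For $n_0=\lceil100(k_0\tau_2+1)TR^2/\gamma^2\rceil$, event (b) has probability at most $1/100$.

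\emph{(c) The real run takes more than $k_0$ rounds.} By Markov's inequality this has probability at most $1/10$.

With probability greater than $0.3$, none of the three events occurs. In that case Lemma \ref{lem:hide}(i) and induction on the rounds show that the two runs coincide. The output is then produced in a stage $k\le T/2$ and lies in $U_k\subseteq U_{T/2}$. Lemma \ref{lem:hide}(ii) gives $\E[\mathcal E(\hat x)]>4.5B\delta$ and $\E\|\hat x-x^*\|^2>R^2/256$. An $(\eps,\delta)$-solution has $\E[\mathcal E(\hat x)]\le3B\delta$ on every instance, so either guarantee is contradicted.
\end{proof}

\noindent With $\mu=0$, Theorem \ref{th:low} matches Theorem \ref{th:cvx}. With $R=\sqrt{\eps/\mu}$ we have $\rho=\rho_\mu$, and it matches Theorem \ref{th:sc}. In both cases the only gap is the factor $\Lambda$ in the first term. It follows that mini-batching the constraints gives a linear speedup until $\tau_2$ is about $mP_q(\kappa,\rho)/(\kappa\rho)^2$, and no further worst-case gain beyond that, up to $\Lambda$.

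The theorem also restricts the scope of \cite[Theorem 4.6]{SNK}, which states $\E\|\hat x_k-x^*\|^2=\mathcal O(1/k)$ for every $q\ge1$. For $q>1$, no algorithm has this rate with constants depending only on the parameters in the assumptions. The optimal worst-case order for fixed $m$ is $k^{-1/(2q-1)}$.

\section{Conclusions}
We have found the worst-case number of mini-batch rounds for convex and strongly convex problems with many constraints under H\"olderian growth, up to one factor $\log m$. The number of passes changes regime at $q=3/2$ and $q=5/4$, respectively. Below these values, averages of points that violate different constraints obey a stronger error bound than the one assumed. Our algorithm uses the constants in the assumptions, and the lower bounds concern high-dimensional nonsmooth constraints in the range \eqref{eq:reg}. We leave open whether the same rates can be reached without knowing $q$ and $\Gamma$, and whether the logarithm can be removed.

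\begin{thebibliography}{99}\small
\bibitem{AHK} S. Arora, E. Hazan and S. Kale, \emph{The multiplicative weights update method: a meta-algorithm and applications}, Theory of Computing, 8: 121--164, 2012.
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, \emph{Stochastic bias-reduced gradient methods}, Advances in Neural Information Processing Systems, 2021. arXiv:2106.09481.
\bibitem{Car} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, \emph{Thinking inside the ball: near-optimal minimization of the maximal loss}, Conference on Learning Theory, 2021. arXiv:2105.01778.
\bibitem{ChaNed} A. Chakraborty and A. Nedi\'c, \emph{Randomized feasibility methods for constrained optimization with adaptive step sizes}, International Conference on Machine Learning, 2026. arXiv:2601.20076.
\bibitem{Cla} K.L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, Journal of the ACM, 42: 488--499, 1995.
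\bibitem{Cot} A. Cotter, M. Gupta and J. Pfeifer, \emph{A light touch for heavily constrained SGD}, Conference on Learning Theory, 2016.
\bibitem{Gla} E. Gladin, A. Popova and G. Babinskii, \emph{Sampled-max subgradient method for convex finite-max optimization}, arXiv:2609.32872, 2026.
\bibitem{Mul} E. M\"uller, N. Dimitrieski, M.-A. Belabbas and C. Ebenbauer, \emph{Adaptive constraint sampling for stochastic gradient methods in constrained optimization}, arXiv:2611.17076, 2026.
\bibitem{NecSin} I. Necoara and N.K. Singh, \emph{Stochastic subgradient projection methods for composite optimization with functional constraints}, arXiv:2204.08204, 2022.
\bibitem{Ned} A. Nedi\'c, \emph{Random algorithms for convex minimization problems}, Mathematical Programming, 129: 225--253, 2011.
\bibitem{NedNec} A. Nedi\'c and I. Necoara, \emph{Random minibatch subgradient algorithms for convex problems with functional constraints}, Applied Mathematics and Optimization, 80: 801--833, 2019.
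\bibitem{Nem} A. Nemirovski, \emph{On parallel complexity of nonsmooth convex optimization}, Journal of Complexity, 10: 451--463, 1994.
\bibitem{Pis} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique, 1980--1981.
\bibitem{Pol} B.T. Polyak, \emph{Random algorithms for solving convex inequalities}, Studies in Computational Mathematics, 8: 409--422, 2001.
\bibitem{RenZho} J. Renegar and S. Zhou, \emph{A different perspective on the stochastic convex feasibility problem}, arXiv:2108.12029, 2021.
\bibitem{SNK} N.K. Singh, I. Necoara and V. Kungurtsev, \emph{Mini-batch stochastic subgradient for functional constrained optimization}, Optimization, 73(7): 2159--2185. Corrected version: arXiv:2401.10616, 2024.
\bibitem{Wang} A.L. Wang, \emph{Optimal subgradient methods for Lipschitz convex optimization with error bounds}, arXiv:2512.13863, 2025.
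\bibitem{WS} B. Woodworth and N. Srebro, \emph{Tight complexity bounds for optimizing composite objectives}, Advances in Neural Information Processing Systems, 2016.
\bibitem{Look} M.R. Zhang, J. Lucas, G. Hinton and J. Ba, \emph{Lookahead optimizer: $k$ steps forward, 1 step back}, Advances in Neural Information Processing Systems, 2019.
\end{thebibliography}
\end{document}
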